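# LOWER BOUNDS AND NEAR-OPTIMAL STENCILS FOR ORDERED UPWIND METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ordered Upwind Methods of Sethian and Vladimirsky solve convex static Hamilton–Jacobi equations in $R^n$ with anisotropy coefficient $\Upsilon$ by reaching a distance $\Upsilon h$ from each of $M$ nodes, at a cost of $O(\Upsilon^{n-1}M\log M)$. We study how far the reach and the number of neighbors can be reduced.

Whenever the stencil vectors miss a double wedge of angle greater than $\arcsin(1/\Upsilon)$, we construct a problem for which no ordering of the nodes decouples an upwind discretization that is consistent at every node. For symmetric translation-invariant stencils and semiconcave solutions, this threshold is exact. For such discretizations, the reach $\Upsilon h$ is therefore necessary on Cartesian grids, and a stencil shared by all nodes needs at least $(n-1)\Upsilon/3$ points.

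Conversely, $O(n\Upsilon)$ points suffice on every mesh. On convex domains they give a convergent label-setting method of cost $O(\Upsilon M\log M)$ in each fixed dimension. On suitable quasi-uniform meshes the reach drops to $O((\Upsilon\log 2\Upsilon)^{1/n}h)$. For monotone consistent schemes that accept nodes by increasing value, this is optimal up to the logarithm.

**Key words.** ordered upwind methods, causality, anisotropy, lower bounds, hyperplane tessellations

**AMS subject classifications.** 65N12, 65N06, 49L25, 52C35

## 1. Introduction.

We consider the Dirichlet problem

$$H(\nabla u,x)=1\ \text{ in }\Omega\subset R^n,\qquad u=q\ \text{ on }\partial\Omega,\qquad H(p,x)=\max_{v\in K(x)}(-p\cdot v).\tag{1}$$

Here $n\ge2$, and $\Omega$ is bounded, open, and convex. The velocity set $K(x)$ is compact, convex, and Lipschitz in $x$ for the Hausdorff distance, with constant $L$. Time is scaled so that

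$$B\subset K(x)\subset\Upsilon B,\tag{2}$$

where $B$ is the closed unit ball and $\Upsilon>1$ is the *anisotropy coefficient*. We call the problem *admissible* if it also has a viscosity solution $u$ that is Lipschitz on $\overline\Omega$ and equals $q$ on $\partial\Omega$. By (2), the Lipschitz constant of $u$ is at most 1.

A *mesh* is a locally finite set $X\subset R^n$ of nodes. Its *covering radius* is the largest distance from a point of $R^n$ to $X$. The $M$ nodes in $\Omega$ are *interior*, and the others carry boundary data. A *stencil* at $x$ is a finite set $E(x)$ of nonzero vectors $e$ with $x+e\in X$. Its *size* is the number of these vectors, and its *width* is their greatest length.

Sethian and Vladimirsky [20] showed that (1) can be solved in one pass on a mesh of diameter $h$. Their Ordered Upwind Method (OUM) updates a node from all simplexes of the accepted front within distance $\Upsilon h$. They estimate its cost as $O(\Upsilon^{n-1}M\log M)$, and they trace the observed error $O(\Upsilon h)$ to this distance [20, Remarks 6.2 and 6.3]. They also observe that knowing the characteristics in advance would formally decouple a suitable upwind discretization.

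Our goal is to find out which of these powers of $\Upsilon$ are unavoidable, and whether such advance knowledge would help. The answers depend on the angle

$$\beta=\arcsin(1/\Upsilon).$$

In section 2 we review earlier work and define the *gap* of a stencil, the angle of the widest double wedge that it misses.

Section 3 contains the main example. If the gap exceeds $\beta$, there is an admissible problem on which no ordering makes an upwind discretization consistent at every node. The ordering may use the exact solution and need not follow its values. For such discretizations we obtain two consequences.

1. On a mesh made of parallel layers $h$ apart, the width $\Upsilon h$ cannot be reduced by any fixed factor.
2. A stencil shared by all nodes must have size at least $(n-1)\Upsilon/3$.

In section 4 we allow arbitrary meshes and stencils tailored to each node, but restrict attention to monotone consistent schemes ordered by value. If the nodes are at least $h$ apart, some problem forces width $\Upsilon^{1/n}h/6$. For $n\ge4$, a single velocity set forces size $\Upsilon/4-1$ at every node.

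Section 5 gives the matching constructions. Every mesh supports stencils of size $O(n\Upsilon)$. Certain quasi-uniform meshes, which have no layers, support stencils of width $O((\Upsilon\log2\Upsilon)^{1/n}h)$. Section 6 presents a label-setting method for these stencils, with cost $O(\Upsilon M\log M)$ for the first kind. In section 7 we prove its convergence and show that $\beta$ is the exact threshold for symmetric stencils on Cartesian grids.

## 2. Stencils and their gaps.

### 2.1. Earlier work.

For general velocity sets in $R^n$, Alton and Mitchell [3] replaced the moving front of the OUM by precomputed stencils. Their cost bound grows like $\Upsilon^n$.

Smaller stencils are known in special cases. Mirebeau obtained bounded size for Riemannian metrics [15, 18]. For planar Finsler metrics on grids he obtained size $O(\Upsilon\log\Upsilon)$, and polylogarithmic size on average over orientations [16]. The difficulty of extending this to $R^3$ is discussed in [16, Remark 1.6]. Conditions for the causality of a given stencil are studied in [10].

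The closest lower bounds are those of [17], which identifies the smallest causal stencils for Riemannian metrics on planar Cartesian grids and estimates their radii. The orderings there follow the values of the solution. Cacace, Cristiani, and Falcone [7] asked whether some other ordering could make a nearest-neighbor scheme work for every equation. They found loops of dependence numerically and argued that this is very hard, if not impossible. Corollary 3.3 proves a precise version of that statement.

The narrow band method of Mirebeau and Mouheb [19] has quasi-linear cost without causality. It iterates within a band, so our lower bounds do not apply to it.

### 2.2. The gap.

For unit vectors $p,p'$, the *double wedge*

$$W(p,p')=\{e:(p\cdot e)(p'\cdot e)<0\}$$

has *angle* $\angle(p,p')$. The *gap* $\alpha(E)$ of a set $E$ of nonzero vectors is the supremum of the angles of the double wedges disjoint from $E$.

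The hyperplanes $e^\perp$, $e\in E$, cut the unit sphere into cells, each of angular diameter at most $\alpha(E)$. Thus a small gap means that the normal of a planar front is nearly determined by which neighbors the front has passed. The next count is familiar from one-bit quantization [12].

**Lemma 2.1.** *If $E$ has $N$ elements and $\alpha(E)\le\beta$, then $N\ge(n-1)\Upsilon/3$.*

*Proof.* The set $E$ spans $R^n$, since otherwise its gap is $\pi$. Hence $N\ge n$. By Schläfli's formula [8], the number of cells is at most

$$2\sum_{i<n}\binom{N-1}{i}\le2\Big(\frac{3N}{n-1}\Big)^{n-1}.$$

Each cell lies in a cap of radius $\beta$. The substitution $\sin\theta=s\sin\beta$ in $\int_0^\beta\sin^{n-2}\theta\,d\theta$ shows that this cap covers a fraction at most $\frac12\Upsilon^{1-n}$ of the sphere. The caps cover the sphere, which gives the bound. ∎

### 2.3. Complete stencils.

Let $\delta>0$. We call $E$ *$\delta$-complete* if, whenever

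$$|p|\le1,\qquad|v|\le\Upsilon,\qquad p\cdot v=1,\tag{3}$$

the vector $v$ is a nonnegative combination of those $e\in E$ with $p\cdot e\ge\delta$. Note that $\delta$ cannot exceed the width. By Farkas' lemma, completeness follows from this condition:

(∗) *For all $p,v$ as in (3) and every unit $w$ with $w\cdot v>0$, some $e\in E$ has $p\cdot e\ge\delta$ and $w\cdot e>0$.*

**Lemma 2.2.** *If $E=-E$ is finite and $\alpha(E)<\beta$, then $E$ is $\delta$-complete for some $\delta>0$.*

*Proof.* Fix $p,v$ as in (3). We claim that $v$ is interior to the cone spanned by $\{e\in E:p\cdot e>0\}$.

If not, some unit $p'$ has $p'\cdot v\le0$ and $p'\cdot e\ge0$ for all these $e$. Since $E=-E$, the wedge $W(p/|p|,p')$ misses $E$. But $\angle(p,v)\le\pi/2-\beta$ and $\angle(p',v)\ge\pi/2$. So the wedge has angle at least $\beta$, a contradiction.

The same vectors and one positive $\delta$ therefore work in a neighborhood of $(p,v)$. The set (3) is compact, and the lemma follows. ∎

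## 3. Lower bounds for arbitrary orderings.

### 3.1. Upwind orderings.

A *limiting gradient* at $x$ is a limit of gradients of $u$ at points tending to $x$. A *characteristic direction* at $x$ is a vector $v/|v|$, where $v\in K(x)$ and $-p\cdot v=1$ for a limiting gradient $p$. The set of pairs (point, characteristic direction) is closed in $\Omega\times R^n$.

**Definition 3.1.** Let $0<\eta<1$. An ordering of the interior nodes, with the exterior nodes placed first, is *$\eta$-upwind* if the following holds. At each interior node $x$ there are a characteristic direction $a$ and weights $c_e\ge0$, $e\in E(x)$, with

$$\Big|\sum c_ee-a\Big|\le\eta,\qquad\sum c_e|e|^2\le\eta,\tag{4}$$

and $c_e=0$ unless $|e|\le\eta$ and $x+e$ precedes $x$.

Condition (4) is local consistency in the sense of Kushner and Dupuis [14]. Suppose, for example, that each node is computed from a small, uniformly nondegenerate simplex of earlier nodes that contains its characteristic, as in [20, (4)]. Then (4) holds with $\eta$ proportional to the width. Nothing is assumed about how the ordering or the simplexes are found.

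### 3.2. A problem that cannot be decoupled.

**Theorem 3.2.** *Let $W$ be a double wedge of angle greater than $\beta$. There are an admissible problem, with semiconcave solution, and a number $\eta>0$ with the following property. No mesh of covering radius at most $\eta$ has an $\eta$-upwind ordering whose stencil vectors all lie outside $W$.*

We construct a region $S$ in which no node can come first. Characteristics enter $S$ everywhere except on two long faces, and there the missing wedge prevents the stencil from following them. The faces act like the stable directions of bootstrap percolation [5].

*Proof.* Write $x=(y,z)\in R^2\times R^{n-2}$. When $n=2$, omit $z$. Put $\theta_j=\beta+j\gamma$, with $\gamma>0$ small and $\theta_4<\pi/2$. After shrinking $W$ and rotating, we may assume that $W$ consists of the vectors whose $y$-part has polar angle in $(-\gamma,\theta_3)$ modulo $\pi$.

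*Step 1: a closed curve.* Let $d(y)$ be the distance to the segment $[-\ell,\ell]\times\{0\}$. Let $\nu=\nabla d$, and let $t$ be $\nu$ rotated clockwise by $\pi/2$. Above the segment, $t=(1,0)$ and $\nu=(0,1)$. Set

$$m_j=\cos\theta_j\,\nu-\sin\theta_j\,t.$$

Starting at $(\ell,1)$, follow the field $\cos\theta_2\,t+\sin\theta_2\,\nu$ through the half-plane $y_1\ge\ell$. This traces a logarithmic spiral with normal $m_2$. It ends at $(\ell,-A)$, where $A=\exp(\pi\tan\theta_2)$. Its reflection through the origin runs from $(-\ell,-1)$ to $(-\ell,A)$.

Both spirals meet the lines $y_1=\pm\ell$ with inclination $\theta_2$. Choose $\ell$ with $2\ell\tan\gamma>A$. We can then join $(-\ell,A)$ to $(\ell,1)$ by the graph of a function $g\ge1/2$ that continues both spirals smoothly and has inclination in $(-\gamma,\theta_3)$.

The spirals, this graph, and its reflection form a smooth closed curve. It bounds a compact set $S_0$. On the curve, $d\ge1/2$ and the outer normal has positive $\nu$-component.

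*Step 2: the equation.* Fix $D>2+\max_{S_0}d$. For $d<D$ set

$$r=\sqrt{(D-d)^2+|z|^2},\qquad\chi=(D-d)/r.$$

Then $r$ is the distance to the set $\{d=D,\ z=0\}$. Where $d>0$ we have $\nabla r=-\chi\nu+z/r$. Since $|z|^2/r^2=1-\chi^2$, the vector

$$T=\chi t-(1-\chi^2)\nu-\chi z/r$$

is a unit vector orthogonal to $\nabla r$. Define the unit field

$$a=-\sin\theta_1\,\nabla r+\cos\theta_1\,T.$$

For $j=2,3$,

$$a\cdot m_j=\chi\sin(\theta_1-\theta_j)-(1-\chi^2)\cos\theta_1\cos\theta_j<0.\tag{5}$$

Let $\lambda=\Upsilon\sin\theta_1$, so that $1<\lambda<\Upsilon$. Choose monotone Lipschitz functions $\kappa_1,\kappa_2$ of $d$ such that

- $\kappa_1=\lambda$ for $d\le1/4$ and $\kappa_1=1$ for $d\ge1/3$;
- $\kappa_2=0$ for $d\le1/8$ and $\kappa_2=1$ for $d\ge1/4$.

Put

$$K(x)=\operatorname{conv}\big(\kappa_1B\cup\{\pm\Upsilon\kappa_2a\}\big),\qquad u=r/\lambda,\qquad\Omega=\{d<D-1,\ |z|<Z+1\},$$

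with $Z$ chosen in Step 3, and let $q=u$ on $\partial\Omega$. The sets $K(x)$ are Lipschitz in $x$ and satisfy (2).

Where $d>0$, the function $u$ is $C^1$ and $H(\nabla u,x)=\max(\kappa_1/\lambda,\kappa_2)=1$. Where $d<1/8$, the equation is $\lambda|\nabla u|=1$, which a scaled distance function satisfies in the viscosity sense. So the problem is admissible. The solution is semiconcave because $r\ge1$ on $\Omega$.

For $d\ge1/3$, the only characteristic direction is $a$. Elsewhere, each characteristic direction is a nonnegative combination of $a$ and a limit of $-\nabla r$. In all cases its $z$-part is a negative multiple of $z$.

*Step 3: the region.* Let $\sigma(y)$ be the signed distance to $\partial S_0$, negative inside. Choose $0<\mu<1/12$ so that $\sigma$ is smooth and $\nu\cdot\nabla\sigma>0$ on the collar $|\sigma|\le2\mu$. On this collar $d>1/3$.

As $|z|\to\infty$, the $y$-part of $a$ tends uniformly to $-\cos\theta_1\,\nu$. Choose $Z>0$ so that $a\cdot\nabla\sigma<0$ on the collar whenever $|z|\ge Z$. Define

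$$\Psi=(\sigma+\mu)_+^2+(|z|-Z)_+^2,\qquad S=\{\Psi\le\mu^2\}.$$

The set $S$ is a compact subset of $\Omega$ with nonempty interior, and $\Psi$ is $C^{1,1}$ near it. Each point of $\partial S$ is of one of two types.

*Type I: $|z|\ge Z$ or $|y_1|\ge\ell$.* Here every characteristic direction has negative inner product with $\nabla\Psi$. For $|z|\ge Z$, this follows from the choice of $Z$ and the last sentence of Step 2. For $|z|<Z$, we have $\nabla\Psi=2\mu m_2$, and (5) applies.

*Type II: $|z|<Z$ and $|y_1|<\ell$.* Up to the symmetry $y\mapsto-y$, the set $S$ is given locally by $y_2\le g(y_1)$. The vector $m_3$ is constant there, and $a\cdot m_3<0$ by (5).

By compactness, $\partial S$ is covered by finitely many open balls in $\Omega$, on each of which one of these two descriptions holds with the inner product at most $-\epsilon<0$. For small $\eta$, every closed ball of radius $\eta$ that meets $\partial S$ lies in one of them.

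*Step 4: the first node.* Take $\eta$ so small that $S$ must contain a node. Suppose that an $\eta$-upwind ordering exists, and let $x$ be its first node in $S$. Some weight $c_e$ is positive, and $x+e\notin S$ whenever $c_e>0$. Hence the ball of radius $\eta$ about $x$ meets $\partial S$.

In a ball of Type I, Taylor's formula and (4) give

$$0\le\sum c_e\big(\Psi(x+e)-\Psi(x)\big)\le-\epsilon+C\eta,$$

where $C$ depends only on $\Psi$. This is false for small $\eta$.

In a ball of Type II, let $c_e>0$. Since $x\in S$ and $x+e\notin S$, the mean value theorem gives

$$e_2>g(y_1+e_1)-g(y_1)=e_1\tan\theta$$

for some $\theta\in(-\gamma,\theta_3)$. So the polar angle of $(e_1,e_2)$ lies in $(\theta,\theta+\pi)$. Since $e\notin W$, it lies in $[\theta_3,\pi-\gamma]$, and therefore $m_3\cdot e\ge0$. Now (4) gives

$$0\le m_3\cdot\sum c_ee\le-\epsilon+\eta,$$

which is again false for small $\eta$. ∎

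### 3.3. Consequences.

**Corollary 3.3.** *In each of the following cases there are an admissible problem and $\eta>0$ for which no mesh of covering radius at most $\eta$ has an $\eta$-upwind ordering.*

(i) *All stencil vectors are multiples of the members of a fixed set of fewer than $(n-1)\Upsilon/3$ vectors.*

(ii) *The nodes lie on hyperplanes of a fixed direction that are at least $h$ apart, and the width is at most $\vartheta\Upsilon h$ for a fixed $\vartheta\in(0,1)$. The problem and $\eta$ do not depend on $h$.*

(iii) *The mesh is $hZ^n$, the stencil consists of the $3^n-1$ surrounding nodes, and $\Upsilon>\sqrt2$.*

*Proof.* In case (i), the gap exceeds $\beta$ by Lemma 2.1.

In case (ii), let the layers be normal to the second axis. Choose $\alpha\in(\beta,\pi/2)$ with $\sin\alpha\le1/(\vartheta\Upsilon)$. Suppose that a stencil vector has $(e_1,e_2)$ with polar angle in $(0,\alpha)$ modulo $\pi$. Then $h\le|e_2|<|e|\sin\alpha$, so $|e|>\vartheta\Upsilon h$. Hence this double wedge contains no stencil vector.

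In case (iii), no stencil vector has polar angle in $(0,\pi/4)$ modulo $\pi$. Theorem 3.2 applies in all three cases. ∎

*Remark 3.4 (Scope).* Part (ii) shows that the near-front radius of [20] is optimal on layered meshes, up to the ratio of mesh diameter to layer spacing. The corollary does not exclude methods that revisit nodes, store more than nodal values, or tolerate inconsistency at some nodes. Part (i) counts the directions available to a method, which may exceed the number it inspects in a given run.

## 4. Lower bounds for Dijkstra-like methods on arbitrary meshes.

Fix a node and a constant velocity set $K$. An update rule is a map $\Lambda$ from the values $(U_e)_{e\in E}$ to the value at the node. We call it a *causal scheme* if

1. it is nondecreasing and commutes with the addition of constants;
2. $\Lambda\big((p\cdot e)_{e}\big)=0$ whenever $H(p)=1$;
3. $\Lambda(U)$ is unchanged when entries $U_e\ge\Lambda(U)$ are increased.

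The stencil and the rule may depend on both the node and $K$. No simplicial structure is assumed.

**Lemma 4.1.** *Let $H(p)=1$, and suppose that exactly one $v\in K$ has $-p\cdot v=1$. If $w\cdot v>0$, then the stencil of any causal scheme contains a vector $e$ with $p\cdot e<0<w\cdot e$.*

*Proof.* Suppose not. The Hamiltonian is differentiable at $p$ with gradient $-v$, so $0<H(p+sw)<1$ for small $s>0$. Put $p'=(p+sw)/H(p+sw)$. Then $p'\cdot e<p\cdot e$ whenever $p\cdot e<0$.

Let $U_e=p\cdot e$ for these $e$, and let $U_e$ be very large for the others. Properties 2 and 3 give $\Lambda(U)=0$. For some $\epsilon>0$ we have $p'\cdot e\le U_e-\epsilon$ for all $e$. Properties 1 and 2 then give $0\le-\epsilon$. ∎

**Theorem 4.2.** (i) *Suppose that a node has a causal scheme of width at most $\rho$ for every constant $K$ satisfying (2). Then at least $(n-1)\Upsilon/3$ other nodes lie within distance $\rho$ of it. If the nodes are at least $h$ apart, then $\rho\ge\Upsilon^{1/n}h/6$.*

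(ii) *For $n\ge4$ and $\Upsilon>4$, there is one $K$ satisfying (2) for which every causal scheme, on every mesh, has size at least $\Upsilon/4-1$.*

*Proof.* (i) Suppose that the offsets to the nodes within distance $\rho$ miss a double wedge of angle greater than $\beta$. Shrink it to $W(p_0,p_1)$ with angle in $(\beta,\pi/2)$. There is a unit vector $a$ with $p_0\cdot a>1/\Upsilon$ and $p_1\cdot a<0$.

Apply Lemma 4.1 with

$$K=\operatorname{conv}(B\cup\{\pm\Upsilon a\}),\qquad p=-\frac{p_0}{\Upsilon\,p_0\cdot a},\qquad v=\Upsilon a,\qquad w=-p_1.$$

It produces an offset in the wedge, a contradiction. So the gap is at most $\beta$, and Lemma 2.1 gives the count. For separated nodes, comparing volumes gives $(3\rho/h)^n\ge\Upsilon/3$, and the width bound follows.

(ii) Let $K$ be the convex hull of $B$ and the vectors $v_\omega=\Upsilon(\omega,1)/\sqrt2$, where $\omega$ ranges over the unit sphere of $R^{n-1}$. Put $\epsilon=4/\Upsilon$ and

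$$p=-\frac{(\omega,\epsilon-1)}{2\sqrt2},\qquad w=(-\omega,1+\epsilon).$$

Then $|p|\le1/2$, and $-p\cdot v_{\omega'}=1-\Upsilon(1-\omega\cdot\omega')/4$. Also $w\cdot v_\omega>0$. By Lemma 4.1, for each $\omega$ some stencil vector $e=(e',e_n)$ satisfies

$$(1-\epsilon)e_n<\omega\cdot e'<(1+\epsilon)e_n.\tag{6}$$

This forces $e_n>0$ and $e'\ne0$.

For uniformly distributed $\omega$, the density of $\omega\cdot e'$ is proportional to $(|e'|^2-s^2)^{(n-4)/2}$ on $|s|<|e'|$. It is even and, since $n\ge4$, nonincreasing for $s>0$. Comparison with the interval $(0,(1-\epsilon)e_n)$ shows that (6) has probability at most $\epsilon/(1-\epsilon)$. Hence at least $(1-\epsilon)/\epsilon=\Upsilon/4-1$ vectors are needed. ∎

Suppose that the hypothesis of (i) holds at every interior node, and that the covering radius is at most $\rho$. Packing $\Omega$ with balls of radius $2\rho$ gives, for small $\rho$,

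$$M\ge c\,\Upsilon\rho^{-n},\qquad c=c(\Omega)>0.\tag{7}$$

## 5. Small stencils and narrow stencils.

### 5.1. Linear size on every mesh.

Independent random directions give a gap below $\beta$ with $O(n\Upsilon\log2\Upsilon)$ vectors [4]. We avoid the logarithm by placing equally spaced directions in $O(n)$ planes, an idea related to phase quantization [6].

**Lemma 5.1.** *There are an absolute constant $C_0$ and at most $C_0n$ matrices $G_j\in R^{2\times n}$, with $\|G_j\|\le C_0\sqrt n$, having the following property. For every $Q\in R^{n\times2}$ with orthonormal columns, some $j$ satisfies $\|G_jQ-I\|\le1/2$.*

*Proof.* Take $m\ge n$ independent matrices $G_j$ with standard Gaussian entries. Let $\pi_0>0$ be the probability that a Gaussian $2\times2$ matrix lies within $1/4$ of $I$ in the Frobenius norm. Call $j$ *good for $Q$* if

$$\|G_jQ-I\|_F\le1/4,\qquad\|G_j\|_F^2\le4n/\pi_0.$$

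By Markov's inequality, this has probability at least $\pi_0/2$. By Chernoff's bound, fewer than $m\pi_0/4$ indices are good with probability at most $\exp(-m\pi_0/16)$.

Put $\epsilon=\sqrt{\pi_0}/40$. The matrices $Q$ have an $\epsilon$-net, in the Frobenius norm, with at most $(4/\epsilon)^{2n}$ members. Let $m$ be a large absolute multiple of $n$. With probability at least $3/4$, every member of the net has at least $m\pi_0/4$ good indices.

The stacked $2m\times n$ matrix has expected operator norm at most $\sqrt{2m}+\sqrt n$ [24, section 7.3]. Its norm is therefore at most $5\sqrt m$ with probability at least $1/2$. Fix an outcome in both events.

Given $Q$, choose $Q'$ in the net within $\epsilon$. Then $\sum_j\|G_j(Q-Q')\|_F^2\le25m\epsilon^2$. Some index good for $Q'$ therefore has $\|G_j(Q-Q')\|_F^2\le100\epsilon^2/\pi_0=1/16$. This index works for $Q$. Finally, discard the matrices with $\|G_j\|_F^2>4n/\pi_0$. ∎

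**Theorem 5.2.** *On any mesh of covering radius at most $h$, every node has an $h$-complete stencil of size at most $Cn\Upsilon$ and width at most $C\sqrt n\,\Upsilon h$. The constant $C$ is absolute. On a lattice, the same stencil serves at all nodes.*

*Proof.* Let $R=18\Upsilon h$, and take $\lceil36\pi\Upsilon\rceil$ equally spaced points $\xi_k$ on the unit circle. For each $j,k$, include the offset to a node within $h$ of $x+RG_j^T\xi_k$, unless that offset is zero. The bounds on size and width are immediate.

To verify (∗), project orthogonally onto a plane containing $p$ and $w$. Let the columns of $Q$ be an orthonormal basis of this plane, and take $j$ from Lemma 5.1. The curve $\{RG_j^T\xi:|\xi|=1\}$ projects to an ellipse with semiaxes in $[R/2,3R/2]$. Every point of this ellipse is within $2h$ of a projected offset.

Let $v'$ be the projection of $v$, and put $b=v'+w/2$. Then

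$$p\cdot b\ge1/2,\qquad w\cdot b>1/2,\qquad|b|\le3\Upsilon/2.$$

The ellipse contains $sb$ for some $s\ge R/(3\Upsilon)=6h$. An offset $e$ whose projection is within $2h$ of $sb$ has $p\cdot e\ge h$ and $w\cdot e>0$. ∎

*Remark 5.3 (An explicit choice).* By the Cauchy–Binet formula, every plane projects onto some coordinate plane with singular values in $[1/n,1]$. So the coordinate projections can replace the $G_j$, with constants depending on $n$. In $R^3$, three circles of $O(\Upsilon)$ nodes suffice.

### 5.2. Meshes without layers.

From here on, constants may depend on $n$. A *plate of radius $R$* is a set

$$\{y:|y-z|<R,\ |(y-z)\cdot\nu|<R/\Upsilon\},\qquad|\nu|=1.$$

**Lemma 5.4.** *If $X$ meets every plate of radius $R$, then the offsets from any node $x$ to the other nodes within distance $6R$ form an $(R/\Upsilon)$-complete stencil.*

*Proof.* Take $p,v,w$ as in (∗), and set $\nu=p/|p|$ and $a=v/|v|$. Then $\nu\cdot a\ge p\cdot a\ge1/\Upsilon$. Write $w=w'+s\nu$ with $w'\perp\nu$. Consider the plate with normal $\nu$ and center

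$$z=x+3Ra+R\,\frac{w'}{|w'|}+\frac R\Upsilon\operatorname{sign}(s)\,\nu,$$

omitting the third term if $w'=0$. Let $x+e$ be a node in this plate. Then $|e|\le6R$.

The vector $e-3Ra$ has nonnegative inner product with both $w'$ and $s\nu$. Hence $w\cdot e\ge3R\,w\cdot a>0$. Also,

$$\nu\cdot e\ge3R\,\nu\cdot a-2R/\Upsilon\ge R\,\nu\cdot a,$$

so $p\cdot e\ge R\,p\cdot a\ge R/\Upsilon$. ∎

**Theorem 5.5.** (i) *For every $\rho>0$ there is a periodic mesh with $O(\Upsilon\rho^{-n})$ nodes per unit volume that has $\rho/(6\Upsilon)$-complete stencils of width at most $\rho$ and size $O(\Upsilon)$.*

(ii) *For every $h>0$ there is a periodic mesh, with nodes at least $h$ apart and covering radius at most $h$, that has $\rho/(6\Upsilon)$-complete stencils of size $O(\Upsilon\log2\Upsilon)$ and width at most*

$$\rho=C(\Upsilon\log2\Upsilon)^{1/n}h.$$

*Proof.* In both cases we apply Lemma 5.4 with $R=\rho/6$.

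(i) Let $s=R/n$. Subdivide every edge of the cubic grid $sZ^n$ into $\lceil\Upsilon\rceil$ equal parts, and use all resulting points as nodes.

Given a plate, choose $i$ with $|\nu_i|$ maximal. Some grid line parallel to the $i$th axis passes within $s/2$ of the center in each other coordinate. It crosses the middle hyperplane of the plate within distance $(n-1)s$ of the center. A node lies within $s/(2\Upsilon)$ of the crossing, and hence in the plate. Each grid cube accounts for at most $n\lceil\Upsilon\rceil$ nodes, which gives both counts.

(ii) By scaling, take $h=1/4$ and assume $R\ge1$. Divide the torus of side $3\lceil R\rceil$ into unit cubes, and put an independent uniform point in each cube. Delete every point that has another within distance $1/4$.

Given its position, a point is deleted with probability at most $|B|/4^n\le1/4$. Its fate depends only on its own cube and the adjacent ones. The outcomes are therefore independent for cubes whose indices agree modulo 3. One of these $3^n$ classes holds a fraction at least $3^{-n}$ of any measurable set $A$. So the survivors miss $A$ with probability at most $\exp(-3^{-n}|A|/2)$.

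Consider the plates of radius $R/2$ whose centers lie in an $R/(4\Upsilon)$-net of the torus and whose normals lie in a $1/(2\Upsilon)$-net of the sphere. There are $O(\Upsilon^{2n-1})$ of them, each of volume at least $cR^n/\Upsilon$. By the triangle inequality, every plate of radius $R$ contains one of them.

If $R^n$ is a large multiple of $\Upsilon\log2\Upsilon$, a union bound shows that some outcome meets them all. Enlarge its survivors to a maximal periodic $1/4$-separated set. This set has covering radius at most $1/4$, and the size bound follows from separation. ∎

Part (i) attains (7). Part (ii) attains the width bound of Theorem 4.2 up to a factor of order $(\log2\Upsilon)^{1/n}$. Its proof is a one-scale version of the random constructions of Danzer sets and dense forests in [22, 2].

## 6. A label-setting method for complete stencils.

### 6.1. The scheme.

Assume that all stencils are $\delta$-complete, with size at most $N$ and width at most $\rho\le1$. Give each exterior node the value of $q$ at the nearest point of $\partial\Omega$. At an interior node define

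$$G_x(p)=\min_{e\in E(x)}\big\{U(x+e)+\max(\delta,-p\cdot e)\big\},\qquad\Lambda U(x)=\max_{H(p,x)\le1}G_x(p).\tag{8}$$

For a fixed trial gradient $p$, this is a shortest-path update with positive edge costs. The choice of a gradient followed by the choice of a step recalls the games of Kohn and Serfaty [13].

The rule (8) is monotone and commutes with constants. A neighbor with value at least $\Lambda U(x)$ never attains the minimum. With the next lemma, this shows that (8) is a causal scheme in the sense of section 4.

**Lemma 6.1 (Consistency).** *Let $U(x+e)=p\cdot e$ and $\lambda=H(p,x)$. Then $\Lambda U(x)\le(1-\lambda)\delta$ if $\lambda\ge1$, and $\Lambda U(x)\ge(1-\lambda)\delta$ if $\lambda\le1$.*

*Proof.* Let $\lambda\ge1$, and choose $v\in K(x)$ with $-p\cdot v=\lambda$. The pair $(-p/\lambda,v)$ satisfies (3). Hence $v=\sum c_ee$, where $c_e>0$, $\tau_e:=-p\cdot e/\lambda\ge\delta$, and $\sum c_e\tau_e=1$.

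If $H(p',x)\le1$, then $\sum c_e(-p'\cdot e)\le1$. So $-p'\cdot e\le\tau_e$ for one of these $e$. This gives $G_x(p')\le(1-\lambda)\tau_e\le(1-\lambda)\delta$.

Now let $\lambda\le1$, and write $p=\lambda p'$ with $H(p',x)\le1$. For any $e$, put $\tau=\max(\delta,-p'\cdot e)$. Then $p\cdot e+\tau\ge(1-\lambda)\tau\ge(1-\lambda)\delta$. ∎

### 6.2. The algorithm.

Solving (8) afresh after each neighbor is accepted would waste a factor of $N$. We instead run one ellipsoid method per node and advance it only when the front requires.

To *cut* an ellipsoid is to replace it by the smallest ellipsoid containing a specified half of it. This takes $O(n^2)$ operations and multiplies the volume by less than $\exp(-1/(2n))$ [11, Chapter 3]. Put

$$J=\lceil2n^2\ln(2\Upsilon/\rho)\rceil.$$

Each interior node stores an ellipsoid with center $p(x)$, a number $Y(x)$, and

$$V(x)=\min\{U(x+e)+\max(\delta,-p(x)\cdot e):\ e\in E(x),\ x+e\text{ is }Accepted\}.$$

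Its *key* is $\max(V,Y)$. Unaccepted nodes with finite keys are held in buckets indexed by $\lfloor\text{key}/\delta\rfloor$, as in Tsitsiklis' Dial-like method [23].

1. Mark the exterior nodes *Accepted*. Give each interior node the ellipsoid $B$ and $Y=-\infty$.
2. Take any node $x$ from the lowest nonempty bucket, and set $Y(x)$ equal to its key.
3. Let $e$ attain $V(x)$. Cut, keeping the half where $p\cdot e\le p(x)\cdot e$.
4. While $H(p(x),x)>1$ and $x$ has had fewer than $J$ cuts, take $v\in K(x)$ attaining $H(p(x),x)$. Cut, keeping the half where $p\cdot v\ge p(x)\cdot v$.
5. If $x$ has had $J$ cuts, mark it *Accepted* with $U(x)=Y(x)$, and update $V$ at the unaccepted nodes having $x$ as a neighbor. Otherwise recompute $V(x)$.
6. Return to step 2 until all nodes are *Accepted*.

**Theorem 6.2.** *The algorithm terminates, and at every interior node*

$$\Lambda U(x)-\rho^2\le U(x)\le\Lambda U(x).\tag{9}$$

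*Take the stencils as given, and count an evaluation of $H$ with a maximizing velocity as one operation. For fixed $n$, the cost is*

$$O\big(MN\log(2\Upsilon/\rho)+(M\rho+\operatorname{diam}\Omega)/\delta\big).$$

*Proof.* By completeness, an unaccepted node with maximal first coordinate has an *Accepted* neighbor, and so it has a finite key. Every selection makes a cut. Hence the algorithm terminates.

Suppose that $x$ is selected from bucket $k$. Its own key does not decrease. If it is accepted, then $U(x)\ge k\delta$, and any key that it lowers remains at least $(k+1)\delta$. Thus the lowest bucket index never decreases.

It follows that nodes accepted later contribute at least $(k+1)\delta>V(x)$ to the minimum in (8). So at each selection $V(x)=G_x(p(x))$, with the same minimizer, where $G_x$ is formed from the final values. Hence $U(x)$ is the largest value of $G_x$ at the centers selected. These lie in $P=\{p:H(p,x)\le1\}$, which proves the upper bound in (9).

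For the lower bound, let $p^*$ maximize $G_x$ on $P$, and put

$$P'=(1-\rho/2)p^*+(\rho/2)P\subset P.$$

Since $B/\Upsilon\subset P\subset B$, the volume of $P'$ is at least $(\rho/(2\Upsilon))^n|B|$. This exceeds the volume of the final ellipsoid. So some $p\in P'$ was discarded by a cut.

Step 4 discards no point of $P$. A point discarded in step 3 satisfies $G_x(p)\le G_x(p(x))\le U(x)$. Since $G_x$ is $\rho$-Lipschitz and $|p-p^*|\le\rho$, we obtain $G_x(p^*)\le U(x)+\rho^2$.

Each node needs $J$ cuts and at most $J$ scans of its stencil. The updates at acceptance cost $O(MN)$ in total. Every key exceeds some accepted value by at most $\rho$, and $q$ varies by at most $\operatorname{diam}\Omega$. So $O((M\rho+\operatorname{diam}\Omega)/\delta)$ buckets are scanned. ∎

*Remark 6.3 (Complexity).* Fix $\Omega$, and let $\rho$ be small. For all the stencils of section 5 we have $\rho/\delta=O(\Upsilon)$, and (7) gives $\Upsilon/\rho=O(M)$. The cost is therefore $O(\Upsilon M\log M)$ for Theorems 5.2 and 5.5(i), with one more factor $\log2\Upsilon$ for Theorem 5.5(ii). The $J$ cuts play the role of the local minimization that [20] counts as a single operation.

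At a prescribed width $\rho$, the bound of [20] on a quasi-uniform mesh is of order $\Upsilon^{2n-1}\rho^{-n}$, up to a logarithm. Theorem 5.5(i) reduces this to $\Upsilon^2\rho^{-n}$. For $n\ge4$ and large $\Upsilon$, Theorem 4.2(ii) and the packing argument for (7) show that causal schemes need this many stencil vectors in total, even for one constant $K$.

## 7. Proof of convergence.

### 7.1. Error estimate.

The proof follows the method of Crandall and Lions [9]. The rate $O(\sqrt h)$ for the original OUM was established in [21].

**Theorem 7.1.** *Let the problem be admissible, let the stencils be $\delta$-complete with width at most $\rho$, and put $\epsilon=\rho/\sqrt\delta$. There are $C,\epsilon_0>0$, depending only on $\Omega$ and $L$, such that the computed values satisfy*

$$\max_{X\cap\Omega}|U-u|\le C\epsilon\qquad\text{whenever }\epsilon\le\epsilon_0.$$

*If $u$ has a $C^2$ extension to a neighborhood of $\overline\Omega$, the error is $O(\epsilon^2)$, with a constant depending also on that extension.*

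For the stencils of section 5, $\epsilon^2=O(\Upsilon\rho)$.

*Proof.* Note that $\rho\le\epsilon^2$. Subtract a constant so that $0\le u\le\operatorname{diam}\Omega$. Extend $u$ by composing it with the nearest-point projection onto $\overline\Omega$. The extension is 1-Lipschitz and equals $U$ at exterior nodes. Extrema over nodes will range over the interior nodes and their neighbors.

Let $x$ be an interior node, and suppose that $\|D^2\phi\|\le\mu$ within distance $\rho$ of $x$. Taylor's formula, Lemma 6.1, and (9) give

$$U-\phi\text{ maximal at }x\ \Longrightarrow\ H(\nabla\phi(x),x)\le1+\mu\epsilon^2/2,\tag{10}$$

$$U-\phi\text{ minimal at }x\ \Longrightarrow\ H(\nabla\phi(x),x)\ge1-(1+\mu/2)\epsilon^2.\tag{11}$$

*Lower bound.* Assume that $r_0B\subset\Omega$. Let $\tilde u$ be the mollification of $u$ at radius $r_0\epsilon/2$, and put

$$\phi(x)=(1-C_1\epsilon)\,\tilde u((1-\epsilon)x).$$

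Since $\Omega$ is convex, for $x\in\Omega$ this uses only values of $u$ in $\Omega$. The convexity of $H$ gives

$$H(\nabla\phi,x)\le(1-C_1\epsilon)(1+C\epsilon)\quad\text{in }\Omega.$$

Also $\|D^2\phi\|\le C/\epsilon$, with $C$ independent of $C_1$. For large $C_1$, (11) excludes an interior minimum of $U-\phi$. Since $|\phi-u|=O(\epsilon)$ at the nodes considered, $U\ge u-O(\epsilon)$.

*Upper bound near the boundary.* Let $x$ be an interior node within $\epsilon$ of $\partial\Omega$. By convexity there is a point $z$ with $\operatorname{dist}(z,\Omega)=2\epsilon$ and $|x-z|\le3\epsilon$.

For $\phi=2|\cdot-z|$, we have $H(\nabla\phi,\cdot)\ge2$ and may take $\mu=2/\epsilon$. By (10), the maximum of $U-\phi$ is attained at an exterior node, where it is at most $u(z)$. Hence

$$U(x)\le u(z)+2|x-z|\le u(x)+9\epsilon.$$

*Upper bound everywhere.* Put $\theta=1-(L+1)\epsilon$. Maximize

$$\theta U(x)-u(y)-\frac{|x-y|^2}{2\epsilon}$$

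over nodes $x$ and points $y\in R^n$. At a maximum, $p=(x-y)/\epsilon$ satisfies $|p|\le1$.

If both points lie in $\Omega$, then $H(p,y)\ge1$ because $u$ is a supersolution, while (10) gives $H(p,x)\le\theta+\epsilon/2$. This contradicts $|H(p,x)-H(p,y)|\le L\epsilon$.

So $x$ is exterior or within $\epsilon$ of $\partial\Omega$, and the maximum is at most $10\epsilon$. Therefore $\theta U\le u+10\epsilon$ at all nodes, and $U\le u+O(\epsilon)$.

In the $C^2$ case, apply (10) and (11) to the smooth extension multiplied by $1\pm C_1\epsilon^2$. For large $C_1$, the corresponding extrema occur at exterior nodes, where the discrepancy is $O(\epsilon^2)$. ∎

### 7.2. The exact threshold.

**Theorem 7.2.** *Let $E=-E\subset Z^n\setminus\{0\}$ be finite, and use the stencil $hE$ on the grid $hZ^n$.*

(i) *If $\alpha(E)>\beta$, there are an admissible problem with semiconcave solution and $\eta>0$ such that, for all small $h$, no $\eta$-upwind ordering exists.*

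(ii) *If $\alpha(E)<\beta$, the method of section 6 solves every admissible problem with error $O(\sqrt h)$. If $u$ is semiconcave, then for each $\eta\in(0,1)$ and all small $h$, the ordering by increasing $u$ is $\eta$-upwind.*

*Proof.* Part (i) follows from Theorem 3.2.

For (ii), Lemma 2.2 shows that $E$ is $\delta$-complete for some $\delta>0$. Then $hE$ is $h\delta$-complete, and Theorem 7.1 gives the error bound.

Now let $u$ be semiconcave. Take a limiting gradient $p$ at an interior node $x$, and $v\in K(x)$ with $-p\cdot v=1$. Write $v=\sum c_ee$ with $c_e>0$ and $-p\cdot e\ge\delta$. Then $\sum c_e\le1/\delta$.

For these $e$ and small $h$, either $x+he$ is exterior or

$$u(x+he)\le u(x)-h\delta+Ch^2<u(x).$$

Since $|v|\ge1$, the weights $c_e/(h|v|)$ on the vectors $he$ satisfy (4) with $\eta=O(h)$. ∎

Apart from the borderline case $\alpha(E)=\beta$, then, a symmetric grid stencil can be decoupled for all problems with semiconcave solutions exactly when the ordering by value already decouples it. The eight-point planar stencil, for example, has gap $\pi/4$, so its threshold is $\Upsilon=\sqrt2$.

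## 8. Conclusions.

The two powers of $\Upsilon$ in [20] behave differently. The factor $\Upsilon^{n-1}$ in the cost can be replaced by $\Upsilon$ on every mesh, and the stencil size cannot be reduced further in the classes considered here. The width $\Upsilon h$ cannot be improved on layered meshes by any consistent upwind ordering. Changing the mesh reduces it to nearly $\Upsilon^{1/n}h$.

Several questions remain. The logarithm in Theorem 5.5(ii) would disappear given a uniformly discrete Danzer set, whose existence is the Boshernitzan–Conway problem [1]. Our width bound on general meshes assumes acceptance by increasing value, so it does not cover the relaxed order of the original OUM there. Finally, we have not optimized the constants or tested the method numerically, and we do not claim that it matches the accuracy of the OUM on a given mesh.
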